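# Every split cut for the McCormick relaxation of the Boolean Quadric Polytope follows from branching on one variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonami, Günlük and Linderoth proved that, on any graph, the odd cycle inequalities describe the Chvátal–Gomory closure of the McCormick relaxation of the Boolean Quadric Polytope. We strengthen this theorem in three ways. First, we characterize the individual split cuts of the relaxation: each follows from branching on a single variable. Second, any inequality derived with $k$ successive split cuts follows from a variable branching tree of depth at most $k$. It is therefore implied by the Sherali–Adams relaxation of degree $k+2$. Third, for any linear objective, the best single variable gives at least $1/t$ of the bound improvement obtained by requiring $t$ integer linear forms to be integral. The depth $k$, the degree $k+2$ and the factor $1/t$ are best possible. For fixed $t$ and $\eta>0$, we also obtain a linear relaxation of polynomial size that satisfies all $t$-dimensional lattice cuts after being shrunk by the factor $1-\eta$.

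**Keywords** Boolean Quadric Polytope · Split cuts · Lattice cuts · Strong branching

**Mathematics Subject Classification** 90C10 · 90C20 · 90C57

## 1 Introduction and preliminaries

Our starting point is the problem of minimizing a possibly indefinite quadratic function over the unit box,

$$\text{BoxQP:}\qquad \min\Big\{\tfrac12x^TQx+h^Tx \;\Big|\; x\in[0,1]^n\Big\}.$$

Let $G=(N,E)$ be the graph on $N=\{1,\dots,n\}$ whose edges mark the nonzero off-diagonal entries of $Q$. Linear relaxations use a variable $X_{ij}$ for each product $x_ix_j$ with $\{i,j\}\in E$. We write $p=(x,X)\in\mathbb R^{N\cup E}$. By a result of Burer and Letchford [6], the convex hull of the points with $x\in[0,1]^n$ and $X_{ij}=x_ix_j$ is Padberg's *Boolean Quadric Polytope* [24],

$$\mathrm{BQP}:=\mathbf{conv}\big\{(x,X)\mid x\in\{0,1\}^n,\ X_{ij}=x_ix_j\ \ \forall\{i,j\}\in E\big\}.$$

Inequalities proved for BQP by integrality arguments may therefore be added to relaxations of BoxQP. We study how strong such arguments can be. The graph $G$ is arbitrary throughout.

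### 1.1 The McCormick relaxation and its Chvátal–Gomory closure

The *McCormick relaxation* of BQP, called $\mathrm{BQP}^{LP}$ in [4], is

$$P:=\big\{(x,X)\mid x\in[0,1]^n,\ \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\ \ \forall\{i,j\}\in E\big\}.$$

Its integer points are the vertices of BQP. All vertices of $P$ are half-integral. For complete graphs this is proved in [24], and it passes to other graphs by projection.

Boros, Crama and Hammer [5] showed that triangle inequalities give the Chvátal–Gomory (CG) closure of $P$ when $G$ is complete. Bonami, Günlük and Linderoth [4, Theorems 2 and 3] showed that odd cycle inequalities give it for every $G$. Later work provides a compact extended formulation of this closure [12] and identifies the sign patterns of objectives for which it is exact [21]. CG rounding of eigenvector inequalities is studied in [14].

### 1.2 Split cuts and lattice cuts

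Let $K\subseteq\mathbb R^{N\cup E}$ be a polytope. A *split cut* for $K$ [9] is an inequality that is valid for both $K\cap\{\pi^Tp\le\pi_0\}$ and $K\cap\{\pi^Tp\ge\pi_0+1\}$, for some integral $(\pi,\pi_0)$. CG cuts, Gomory mixed integer cuts and lift-and-project cuts are all split cuts. The vector $\pi$ may involve both $x$ and $X$, and its entries are not bounded.

A *$t$-dimensional lattice cut* [11] is an inequality valid for $\{p\in K\mid \Pi p\in\mathbb Z^t\}$, where $\Pi$ is an integer matrix with $t\ge1$ rows. Split cuts are one-dimensional lattice cuts. More generally, any inequality proved by cutting and branching on at most $t$ different vectors $\pi$ is a $t$-dimensional lattice cut. We write $L_t$ for the set of points that satisfy all $t$-dimensional lattice cuts for $P$.

The closest results that we know of concern the edge relaxation of the stable set problem, which is the face $X=0$ of $P$. Its lift-and-project closure [19] and its split closure [7] are both given by odd cycle inequalities. These theorems, like that of [4], describe the intersection of all cuts of the first round. They do not bound the number of variable disjunctions needed to reproduce one cut, and they do not cover cuts derived from earlier cuts.

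### 1.3 Branching trees and Sherali–Adams relaxations

For disjoint $I,J\subseteq N$, let $F(I,J)$ be the face of $P$ on which $x_i=1$ for $i\in I$ and $x_j=0$ for $j\in J$. A *branching tree* has root $P$, and each inner node is divided into two such faces by fixing one free $x$ variable. Its *depth* is the largest number of steps from the root to a leaf. An inequality valid on all leaves is valid for BQP.

On general polytopes, variable branching can be far weaker than split cuts. In Jeroslow's example [17], one CG cut replaces a tree of exponential size; see [3] for further comparisons. Finding the split disjunction that improves a bound the most is NP-hard in general [20]. The usual substitute is *strong branching*, which tries every variable. It is analyzed for vertex cover in [13].

The Sherali–Adams relaxation [25] of *degree* $k\ge2$ is built from the inequalities

$$b_{I,J}(x):=\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)\ge0,\qquad I\cap J=\emptyset,\quad |I|+|J|\le k,$$

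by replacing each nonlinear monomial with a variable. We denote its projection onto $(x,X)$ by $R_k$. For fixed $k$, the formulation has $O(n^k)$ variables and constraints. By a result of Barahona [1], $R_3$ is the odd cycle relaxation; see [4, Sect. 3.4].

### 1.4 Our contribution

In Sect. 2 we prove our main inequality (Theorem 1). For any linear objective over $P$, imposing $\Pi p\in\mathbb Z^t$ improves the bound by at most $t$ times the improvement from the best single variable. The factor $t$ is attained.

In Sect. 3 we use the case $t=1$ to characterize the split cuts for $P$ one by one (Theorem 2). This gives a new proof of the theorem of [4]. Unlike a description of the closure, the characterization can be iterated. We show that $k$ successive split cuts can be replaced by a branching tree of depth $k$, so that $R_{k+2}$ satisfies every inequality derivable with $k$ cuts (Theorem 3). For $k=1$ and CG cuts, the latter statement is again the theorem of [4].

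In Sect. 4 we turn to lattice cuts with $t\ge2$, for which our results are approximate in general. Strong branching to depth $\lceil t\ln(1/\varepsilon)\rceil$ gives a $1-\varepsilon$ fraction of the improvement due to any one matrix $\Pi$. For integer objectives it gives the whole improvement, at a depth determined by $t$ and the largest weighted degree (Theorem 4). We then compare $R_k$ with the entire closure $L_t$.

## 2 Lattice cuts and the best single variable

Fix an objective $c\in\mathbb R^{N\cup E}$ and an integer matrix $\Pi$ with $t$ rows. We compare the bounds

$$\begin{aligned}
z_{LP}&:=\min\{c^Tp\mid p\in P\},\\
z_{SB}&:=\max_{i\in N}\ \min\{c^Tp\mid p\in P,\ x_i\in\{0,1\}\},\\
z_\Pi&:=\min\{c^Tp\mid p\in P,\ \Pi p\in\mathbb Z^t\}.
\end{aligned}$$

Each variable on its own can be made integral at cost at most $z_{SB}$. We first choose points that do this without ever giving a variable opposite integer values. A parity argument then combines them into a point at which $\Pi p$ is integral.

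### 2.1 Half-integral points of the relaxation

It is convenient to use the coordinates

$$s_i=2x_i-1,\qquad w_{ij}=4X_{ij}-2x_i-2x_j+1.$$

In these coordinates, $P$ is given by $s\in[-1,1]^n$ and

$$|s_i+s_j|-1\le w_{ij}\le 1-|s_i-s_j|\qquad\forall\{i,j\}\in E.\tag{1}$$

Write $c^Tp=\alpha_0+\sum_i\alpha_is_i+\sum_{\{i,j\}\in E}\alpha_{ij}w_{ij}$. Let $\epsilon_{ij}=1$ if $\alpha_{ij}\ge0$, and $\epsilon_{ij}=-1$ otherwise. For fixed $s$, the smallest objective value in $P$ is

$$g(s)=\alpha_0+\sum_{i\in N}\alpha_is_i+\sum_{\{i,j\}\in E}|\alpha_{ij}|\big(|s_i+\epsilon_{ij}s_j|-1\big).\tag{2}$$

If $s$ is a *sign vector*, that is, $s\in\{-1,0,1\}^n$, then this value is attained at a half-integral point.

The function $g$ is familiar from roof duality [16,18]. The next lemma is a signed form of the posimodular inequality for cut functions. The *conflict set* of two sign vectors $s,s'$ is $\{i\mid s_is'_i=-1\}$.

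**Lemma 1** *Let $\bar s,\bar s'$ be obtained from sign vectors $s,s'$ by setting both to zero on their conflict set $C$. Then $g(\bar s)+g(\bar s')\le g(s)+g(s')$.*

*Proof* Since $\bar s+\bar s'=s+s'$, the affine part of (2) contributes equally to both sides. Consider an edge $\{i,j\}$. Negating both $s_j$ and $s'_j$ does not change $C$, so it suffices to prove

$$|\bar s_i-\bar s_j|+|\bar s'_i-\bar s'_j|\le|s_i-s_j|+|s'_i-s'_j|.$$

If neither end is in $C$, equality holds. If both are, the left side is zero.

In the remaining case we may assume by symmetry that $s_i=1$, $s'_i=-1$ and $j\notin C$. The inequality becomes

$$(|s_j|+s_j)+(|s'_j|-s'_j)\le2.$$

This fails only if $s_j=1$ and $s'_j=-1$, which would put $j$ in $C$. □

**Lemma 2** *There is $\sigma\in\{-1,1\}^n$ with the following property. For each $i\in N$, some half-integral $p\in P$ satisfies $c^Tp\le z_{SB}$, $s_i=\sigma_i$, and $s_j\in\{0,\sigma_j\}$ for all $j\in N$.*

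*Proof* Consider finite lists of sign vectors with $g\le z_{SB}$ whose supports cover $N$. Such a list exists, because each minimum in the definition of $z_{SB}$ is attained at a vertex of $P$. Choose a list for which the sum of the support sizes is smallest.

Suppose that two members $s,s'$ have a nonempty conflict set $C$. By Lemma 1, we may assume that $g(\bar s)\le z_{SB}$. Replace $s$ by $\bar s$ and leave $s'$ unchanged. The supports still cover $N$, since the support of $s'$ contains $C$. Their total size has decreased, which is a contradiction.

Thus all members that are nonzero at $i$ have the same value there, and we take this value as $\sigma_i$. The half-integral points attaining $g$ at the members of the list have the required properties. □

### 2.2 A parity lemma

For a subset $D$ of a finite set $S$, let $\chi^D$ be its incidence vector. The next lemma adapts the inclusion–exclusion method that Nägele, Sudakov and Zenklusen [22], building on Goemans and Ramakrishnan [15], developed for submodular minimization under congruency constraints. We prove the version that we need.

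**Lemma 3** *Let $\mathcal D$ be a family of subsets of $S$ that is closed under union and intersection. Let $f(D)=\sum_{e\in D}f_e$, and let $\pi^1,\dots,\pi^t\in\mathbb Z^S$. Suppose that every set of at most $t$ elements of $S$ is disjoint from some $D\in\mathcal D$ with $f(D)\le\beta$. Then there is $D\in\mathcal D$ with $f(D)\le\beta$ such that $(\pi^r)^T\chi^D$ is even for $r=1,\dots,t$.*

*Proof* Let $\mathcal U$ consist of the subsets of $S$ with at most $t$ elements. For $U\in\mathcal U$, let $D_U$ minimize $f$ among the members of $\mathcal D$ disjoint from $U$. Then $f(D_U)\le\beta$. For any $D\in\mathcal D$, the member $D\cap D_U$ is also disjoint from $U$, and so

$$f(D\cup D_U)=f(D)+f(D_U)-f(D\cap D_U)\le f(D).$$

For $\mathcal J\subseteq\mathcal U$, put $D(\mathcal J)=\bigcup_{U\in\mathcal J}D_U$. By induction, $D(\mathcal J)\in\mathcal D$ and $f(D(\mathcal J))\le\beta$ whenever $\mathcal J\ne\emptyset$.

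For $D\subseteq S$, define

$$q(D)=\prod_{r=1}^t\big(1+(\pi^r)^T\chi^D\big).$$

It remains to find a nonempty $\mathcal J$ for which $q(D(\mathcal J))$ is odd.

Let $m_U(D)=\prod_{e\in U}(1-\chi^D_e)$, which indicates whether $D\cap U=\emptyset$. The function $q$ is an integer polynomial of degree at most $t$ in the binary quantities $1-\chi^D_e$. It is therefore an integer combination of the functions $m_U$ with $U\in\mathcal U$. For each such $U$,

$$\sum_{\mathcal J\subseteq\mathcal U}m_U(D(\mathcal J))=2^{\,|\{V\in\mathcal U\;:\;D_V\cap U=\emptyset\}|}.$$

This number is even, because $V=U$ is counted in the exponent. Hence $\sum_{\mathcal J}q(D(\mathcal J))$ is even. The term with $\mathcal J=\emptyset$ is $q(\emptyset)=1$, so some other term is odd. □

### 2.3 The main inequality

**Theorem 1** *For every graph $G$, every objective $c$ and every integer matrix $\Pi$ with $t$ rows, there is a half-integral $p\in P$ with $\Pi p\in\mathbb Z^t$ and $c^Tp\le z_{LP}+t(z_{SB}-z_{LP})$. In particular,*

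$$z_\Pi-z_{LP}\le t\,(z_{SB}-z_{LP}).\tag{3}$$

*Proof* *Switching* at node $i$ replaces $x_i$ by $1-x_i$ and each incident $X_{ij}$ by $x_j-X_{ij}$. It negates $s_i$ and the incident $w_{ij}$, so by (1) it maps $P$ onto itself. It is an affine involution with integer coefficients. Consequently it preserves half-integrality and the conditions $x_j\in\{0,1\}$, and it turns $\Pi p\in\mathbb Z^t$ into a condition of the same form. The objective becomes a linear objective plus a constant, and the constant does not affect the claim.

We may therefore assume that $\sigma=(-1,\dots,-1)$ in Lemma 2. The points given by that lemma then have all coordinates in $\{0,\frac12\}$.

Let $S=N\cup E$, and let $\mathcal D$ be the family of subgraphs of $G$. These are the sets $D\subseteq S$ that contain both ends of each of their edges. The family is closed under union and intersection, and $\frac12\chi^D\in P$ if and only if $D\in\mathcal D$. Put $f(D)=\frac12c^T\chi^D$. Then $f\ge z_{LP}$ on $\mathcal D$.

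By Lemma 2, for each node $i$ there is $D_i\in\mathcal D$ with $i\notin D_i$ and $f(D_i)\le z_{SB}$. For every $D\in\mathcal D$,

$$f(D\cap D_i)=f(D)+f(D_i)-f(D\cup D_i)\le f(D)+z_{SB}-z_{LP}.\tag{4}$$

Let $U\subseteq S$ have at most $t$ elements. Choose nodes $i_1,\dots,i_t$, with repetitions allowed, that include every node in $U$ and an end of every edge in $U$. The subgraph $D_{i_1}\cap\dots\cap D_{i_t}$ is disjoint from $U$. By (4), its value is at most $\beta:=z_{LP}+t(z_{SB}-z_{LP})$.

Lemma 3, applied to the rows of $\Pi$, now gives $D\in\mathcal D$ with $f(D)\le\beta$ and all entries of $\Pi\chi^D$ even. Take $p=\frac12\chi^D$. □

The factor $t$ is best possible. Let $G$ consist of $t$ disjoint triangles, and minimize $\sum X_{ij}-\sum x_i$. On one triangle the minimum over $P$ is $-\frac32$, and it rises to $-1$ when any one $x_i$ is required to be binary. Thus $z_{SB}-z_{LP}=\frac12$. If $\Pi$ selects one node of each triangle, then $z_\Pi-z_{LP}=\frac t2$.

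**Remark 1** Theorem 1 also holds on every face $F(I,J)$ with $I\cup J\ne N$, with the maximum in $z_{SB}$ taken over the free variables. On such a face, an edge variable with a fixed end equals $0$, $1$ or a free $x_j$. Eliminating these variables identifies the face with the McCormick relaxation of $G-(I\cup J)$. The identification preserves half-integrality, and integer linear forms remain integer up to integer constants. If $I\cup J=N$, the face is a single integer point.

## 3 The split cuts of BQP

We now specialize to $t=1$, first for one cut and then for sequences of cuts.

### 3.1 Odd walk inequalities and single cuts

For an edge $\{i,j\}$, the functions

$$A_{ij}=1+2X_{ij}-x_i-x_j,\qquad B_{ij}=x_i+x_j-2X_{ij}$$

are nonnegative on $P$ and sum to one. An *odd walk* is a closed walk in $G$ in which every step is marked $A$ or $B$, with an odd number of marks $A$. Its *odd walk inequality* is

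$$\sum_{\text{steps }ij\text{ marked }A}A_{ij}\;+\sum_{\text{steps }ij\text{ marked }B}B_{ij}\;\ge1.\tag{5}$$

The left side is nonnegative on $P$, has even coefficients, and has an odd constant term. Halving and rounding shows that (5) is a CG cut. For simple cycles, these are the *odd cycle inequalities* of [4,24].

On $P$, the odd cycle inequalities imply all of (5). Indeed, a closed walk decomposes into simple cycles and edges traversed back and forth, and one of the parts has an odd number of marks $A$. If this part is an edge, it contributes $A_{ij}+B_{ij}=1$.

The next lemma is a version of the known relation between lift-and-project cuts and odd cycles [19]. Its proof is in Appendix A.

**Lemma 4** *For each $i\in N$, the set $\mathbf{conv}\{p\in P\mid x_i\in\{0,1\}\}$ consists of the points of $P$ that satisfy* (5) *for all odd walks through $i$.*

**Theorem 2** *The following are equivalent for an inequality $c^Tp\ge\beta$.*

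(a) *It is a split cut for $P$.*

(b) *It is a one-dimensional lattice cut for $P$.*

(c) *For some node $i$, it is valid on both $P\cap\{x_i=0\}$ and $P\cap\{x_i=1\}$.*

(d) *For some node $i$, it is implied by the inequalities defining $P$ and the inequalities* (5) *for odd walks through $i$.*

*Proof* The implications (c)⇒(a)⇒(b) follow from the definitions. If (b) holds, then $\beta\le z_\Pi$ for a matrix $\Pi$ with one row. Theorem 1 gives $z_\Pi\le z_{SB}$, which proves (c). Lemma 4 shows that (c) and (d) are equivalent. □

**Corollary 1** *The odd cycle relaxation, the CG closure of $P$, the split closure of $P$ and $L_1$ coincide.*

*Proof* Each of these sets contains the next. By Theorem 2, the last contains the first. □

The first equality is the theorem of [4], and the second is the analogue of [7]. Theorem 2 says more than these equalities. For example, the inequality $\sum X_{ij}-\sum x_i\ge-2$ on two disjoint triangles is valid for the closure, but it fails (c) and so is not a split cut.

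Theorem 2 also shows that solving $2n$ linear programs decides whether a given inequality is a split cut for $P$. The same programs find a split disjunction that maximizes the smaller of the two resulting bounds.

### 3.2 Sequences of split cuts

A *branch-and-cut tree* has a polytope at each node, with $P$ at the root. An inner node with polytope $K$ is of one of two kinds. It either has one child, obtained by adding one split cut for $K$, or it has the two children $K\cap\{x_i=0\}$ and $K\cap\{x_i=1\}$. Both kinds of step count towards the depth. A sequence of $k$ cuts, each of which may use all earlier ones, is thus a tree of depth $k$ with one leaf.

We first record a standard link between branching and the Sherali–Adams construction. Related comparisons appear in [10].

**Lemma 5** *An inequality valid on all leaves of a branching tree of depth at most $k$ is valid for $R_{k+2}$.*

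*Proof* Let $c^Tp\ge\beta$ be valid on the leaf $F(I,J)$. By Farkas' lemma, $c^Tp-\beta$ is the sum of a nonnegative constant, a nonnegative combination of the slacks of $P$, and a linear combination of the functions $1-x_i$ for $i\in I$ and $x_j$ for $j\in J$.

Substitute $X_{ij}=x_ix_j$, multiply by $b_{I,J}$, and reduce using $x_i^2=x_i$. The last group of terms vanishes. Every slack of $P$ is a product $b_{I',J'}$ of degree at most two. Hence $b_{I,J}\cdot(c^Tp-\beta)$ reduces to a nonnegative combination of such products of degree at most $k+2$.

The polynomials $b_{I,J}$ of the leaves sum to one. Adding over the leaves and linearizing proves the claim. □

**Theorem 3** *For every branch-and-cut tree $T$ of depth $k$, there is a branching tree of depth at most $k$ each of whose leaves is contained in a leaf of $T$. Consequently, every inequality valid on all leaves of $T$ is valid for $R_{k+2}$. In particular, this holds for every inequality derived from $P$ with $k$ successive split cuts.*

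*Proof* We prove the following by induction on $\ell$. Suppose that a face $F=F(I,J)$ is contained in the polytope $K$ of a node of $T$ whose subtree has depth at most $\ell$. Then there is a branching tree with root $F$ and depth at most $\ell$, each of whose leaves is contained in a leaf of $T$.

If the node is a leaf, there is nothing to prove.

Suppose that the node branches on $x_i$. If $x_i$ is fixed on $F$, then $F$ lies in one of the children. Otherwise we branch on $x_i$, and each part of $F$ lies in a child. In either case the induction hypothesis applies.

Suppose that the node adds a split cut with vector $\pi$. Since $F\subseteq K$, the cut is valid for $\{p\in F\mid\pi^Tp\in\mathbb Z\}$. If $F$ is a single integer point, it already lies in the child. Otherwise, Theorem 1 and Remark 1 give a free variable $x_i$ such that the cut is valid on both $F\cap\{x_i=0\}$ and $F\cap\{x_i=1\}$. We branch on $x_i$. Both parts lie in the child, and the induction hypothesis applies to each.

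Taking $F=K=P$ proves the first statement. The others follow from Lemma 5. □

### 3.3 Tightness and connections to other polytopes

Let $G$ be the complete graph on $m\ge3$ nodes, and consider the clique inequality

$$\sum_{i\le m}x_i-\sum_{i<j\le m}X_{ij}\le1.\tag{6}$$

Its analogue for two nodes is a McCormick inequality. On the face $x_m=0$, (6) reduces to the inequality for $m-1$ nodes. On the face $x_m=1$, it follows from $X\ge0$. It can therefore be derived with $m-2$ split cuts.

Now give every $x_i$ the value $1/(m-1)$ and every nonlinear monomial the value zero. This satisfies the constraints defining $R_{m-1}$ and violates (6). Taking $m=k+2$, we see that the degree in Theorem 3 cannot be lowered, and by Lemma 5 neither can the depth. It also follows that a shortest derivation of (6) has exactly $m-2$ split cuts.

Theorem 3 counts cuts, and it would be false if it counted rounds of cuts. For $2\le\ell<m<2\ell$, averaging the clique inequalities on all sets of $\ell$ nodes and using $X\ge0$ bounds the left side of (6) by $m/\ell<2$. Thus (6) has CG rank at most $\lceil\log_2(m-1)\rceil$, as for the stable set problem [8].

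The restriction to quadratic monomials is also necessary. Take four variables and, for each triple $T$ of them, a variable $X_T$ with

$$\max\Big\{0,\sum_{i\in T}x_i-2\Big\}\le X_T\le\min_{i\in T}x_i.$$

These constraints imply $\sum x_i-\sum X_T\le\frac83$, so $\sum x_i-\sum X_T\le2$ is a CG cut. It is violated by each feasible point that has $X=0$, one $x_i$ equal to $1$, and the others equal to $\frac12$. No disjunction on a single variable yields this cut.

## 4 Lattice cuts of higher dimension

### 4.1 Strong branching trees

For a given objective, the *strong branching tree of depth $d$* is built as follows. At each face of depth less than $d$ that has a free variable, we branch on a free variable that maximizes the smaller of the two child bounds. Ties are broken arbitrarily. The tree does not depend on $\Pi$. Given Theorem 1, its analysis follows that of the greedy algorithm in [23].

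**Theorem 4** *Let $\Pi$ be an integer matrix with $t$ rows, and let $F$ be a leaf of the strong branching tree of depth $d\ge1$. Then*

$$\min_{p\in F}c^Tp\ \ge\ z_\Pi-\Big(1-\frac1t\Big)^d(z_\Pi-z_{LP}).\tag{7}$$

*If $c$ is integral and nonzero, let $W=\max_{i}\big(|c_i|+\sum_{j:\{i,j\}\in E}|c_{ij}|\big)$. Then $\min_{p\in F}c^Tp\ge z_\Pi$ whenever $d>t\ln(tW)$.*

*Proof* Let $\hat z\ge z_\Pi$ be the minimum of $c^Tp$ over the half-integral $p\in P$ with $\Pi p\in\mathbb Z^t$. Let $F'$ be an inner node of the tree, with bounds $z_{LP}(F')$ and $z_{SB}(F')$. Theorem 1 and Remark 1 give

$$\hat z\le z_{LP}(F')+t\big(z_{SB}(F')-z_{LP}(F')\big).$$

Each child $F''$ has $z_{LP}(F'')\ge z_{SB}(F')$, and therefore

$$\hat z-z_{LP}(F'')\le\Big(1-\frac1t\Big)\big(\hat z-z_{LP}(F')\big).$$

A leaf of depth less than $d$ is an integer point, so its value is at least $\hat z$. With $\theta=(1-1/t)^d$, every leaf thus satisfies

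$$\hat z-z_{LP}(F)\le\theta(\hat z-z_{LP}).\tag{8}$$

Since $\hat z\ge z_\Pi$ and $\theta\le1$, this implies (7).

Now let $c$ be integral, and take a half-integral optimum over $P$. If $x_i=\frac12$, setting $x_i$ and all incident $X_{ij}$ to zero keeps the point in $P$ and costs at most $W/2$. Hence $z_{SB}-z_{LP}\le W/2$, and Theorem 1 gives $\hat z-z_{LP}\le tW/2$.

For $d>t\ln(tW)$ we have $\theta\le e^{-d/t}<1/(tW)$, so the right side of (8) is less than $\frac12$. The left side is a multiple of $\frac12$, and is therefore at most zero. □

### 4.2 Approximating the lattice closure

Theorem 4 treats one matrix $\Pi$ at a time. It also yields a bound for all $t$-dimensional lattice cuts taken together. Let $p^\circ$ be the average of the vertices of BQP. It has $x_i=\frac12$ and $X_{ij}=\frac14$, or equivalently $s=0$ and $w=0$.

**Corollary 2** *Let $t,d\ge1$, and suppose that $\eta:=\binom{d+3}{2}(1-1/t)^d\le1$. Then, for every graph,*

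$$(1-\eta)R_{d+2}+\eta\,p^\circ\subseteq L_t.$$

*Proof* Let $\kappa=1/\binom{d+3}{2}$. We first show that

$$p^\circ+\kappa(P-p^\circ)\subseteq R_{d+2}.\tag{9}$$

Take a point of $P$ with coordinates $(\tilde s,\tilde w)$, all of which lie in $[-1,1]$. Define a linear functional on multilinear polynomials in $s$ by $1\mapsto1$, $s_i\mapsto\kappa\tilde s_i$, and $s_is_j\mapsto\kappa\tilde w_{ij}$ for $\{i,j\}\in E$. All other monomials are sent to zero. A product $b_{I,J}$ of degree $\ell\le d+2$ has the form $2^{-\ell}\prod(1\pm s_i)$. Its image is at least $2^{-\ell}\big(1-\kappa\binom{\ell+1}{2}\big)\ge0$. This proves (9).

Fix $\Pi$ and an objective, and add a constant so that the objective vanishes at $p^\circ$. Since $p^\circ$ is an average of integer points of $P$, we have $z_\Pi\le0$. Let $r$ be the minimum over $R_{d+2}$, and let $\theta=(1-1/t)^d$. By (9), $r\le\kappa z_{LP}$. By (7) and Lemma 5,

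$$r\ge(1-\theta)z_\Pi+\theta z_{LP}\ge z_\Pi+\eta r.$$

The minimum over $(1-\eta)R_{d+2}+\eta p^\circ$ is $(1-\eta)r$, which is thus at least $z_\Pi$. As the objective and $\Pi$ were arbitrary, this set satisfies every $t$-dimensional lattice cut. □

To make $\eta$ smaller than a given $\varepsilon\in(0,\frac12)$, it suffices to take $d=O(t\log(t/\varepsilon))$. For fixed $t$ and $\varepsilon$, the resulting linear program has size polynomial in $n$.

## 5 Conclusions

On the McCormick relaxation of BQP, each split cut can be replaced by one level of variable branching. This fact explains the odd cycle description of the CG closure, and it extends that description to a tight bound on derivations with any number of cuts. For $t$ simultaneous integrality conditions, a single variable still gives a $1/t$ share of the improvement.

One question remains open. For $t\ge2$, we reproduce a lattice cut exactly only for integer coefficients, and at a depth that grows with their size. We do not know whether a depth depending on $t$ alone always suffices. If it does, then $L_t$ contains a Sherali–Adams relaxation of bounded degree, with no shrinking.

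## A Appendix

### A.1 Proof of Lemma 4

We use the doubled graph from the separation algorithm of Barahona and Mahjoub [2]. Let $p\in P$ have coordinates $(s,w)$. Add to $G$ a node $0$ adjacent to every $j\in N$, and put $s_0=1$ and $w_{0j}=s_j$. The inequalities (1) hold on the new edges too.

Let $H$ have nodes $(j,\epsilon)$ for $j\in N\cup\{0\}$ and $\epsilon=\pm1$. For each old or new edge $\{j,k\}$, join $(j,\epsilon)$ to $(k,\epsilon)$ with length $1-w_{jk}$, and to $(k,-\epsilon)$ with length $1+w_{jk}$. On the edges of $G$, these lengths are $2B_{jk}$ and $2A_{jk}$.

The inequalities (5) for odd walks through $i$ say that every walk from $(i,1)$ to $(i,-1)$ avoiding $(0,\pm1)$ has length at least 2. By (1), the function $(j,\epsilon)\mapsto\epsilon s_j$ is 1-Lipschitz for the distance in $H$. The inequalities therefore hold when $s_i=\pm1$, which proves one inclusion.

Conversely, suppose that $p$ satisfies these inequalities. We may assume $|s_i|<1$. Define $\varphi(i,\epsilon)=\epsilon$ and $\varphi(0,\epsilon)=\epsilon s_i$. The Lipschitz function above gives

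$$\operatorname{dist}\big((0,\epsilon),(i,\epsilon')\big)\ge1-\epsilon\epsilon's_i,\qquad \operatorname{dist}\big((0,1),(0,-1)\big)\ge2.$$

By the first bound, a walk from $(i,1)$ to $(i,-1)$ through a copy of node $0$ also has length at least 2. Hence $\varphi$ is 1-Lipschitz on these four nodes.

Extend it to a 1-Lipschitz function on $H$ by $\varphi(v)=\min_{v'}\big(\varphi(v')+\operatorname{dist}(v,v')\big)$, where $v'$ ranges over the four nodes. Put $u_j=\frac12\big(\varphi(j,1)-\varphi(j,-1)\big)$. Then $u_i=1$ and $u_0=s_i$, and on every old or new edge

$$|u_j+\epsilon u_k|\le1+\epsilon w_{jk}\qquad(\epsilon=\pm1).\tag{10}$$

On the edge $\{0,j\}$, (10) rearranges to $|s_j\pm u_j|\le1\pm s_i$. Define

$$\lambda^\pm=\frac{1\pm s_i}{2},\qquad s^\pm_j=\frac{s_j\pm u_j}{1\pm s_i}\quad(j\in N).$$

Then $s^\pm\in[-1,1]^n$, $s_i^\pm=\pm1$, and $s=\lambda^+s^++\lambda^-s^-$. For $\{j,k\}\in E$ and $\epsilon=\pm1$, (1) and (10) give

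$$\lambda^+|s^+_j+\epsilon s^+_k|+\lambda^-|s^-_j+\epsilon s^-_k|=\max\big\{|s_j+\epsilon s_k|,\ |u_j+\epsilon u_k|\big\}\le1+\epsilon w_{jk}.$$

Let $I^\pm_{jk}$ be the nonempty interval that (1) allows for the edge variable at $s^\pm$. The last display states that $w_{jk}\in\lambda^+I^+_{jk}+\lambda^-I^-_{jk}$. Choosing $w^\pm_{jk}\in I^\pm_{jk}$ accordingly for each edge writes $p$ as a convex combination of a point of $P$ with $x_i=1$ and a point of $P$ with $x_i=0$. □
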